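\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=3.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newenvironment{proof}
{\begin{trivlist}\item[]{Proof:}}{\hfill$\square$\end{trivlist}}

\newcommand{\ov}[1]{\overline{#1}}

\begin{document}

\title{Characterization of weighted games among complete games with two types
of voters: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freixas, Freixas and Kurz proved that a complete simple game with two types of
voters is weighted if and only if it is $2$-invariant trade robust. The purpose
of this paper is to give a shorter, self-contained proof of their theorem. We
look at a shortest certificate of non-weightedness. Three of its vectors span a
parallelogram whose fourth vertex either shortens the certificate or completes
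a certificate of length two. Among the certificates of length two, any one with
lexicographically least sum has shift-minimal winning vectors.
\end{abstract}

\section{Introduction}

Deciding whether a monotonic switching function is a threshold function is a
classical problem of threshold logic. In the language of voting, which we use
here, it asks whether a simple game can be described by weights and a quota.

Think of a committee of three professors and five students in which a motion
needs four votes, at least one of them from a professor. The coalitions
$\{P_1,S_1,S_2,S_3\}$ and $\{P_2,S_3,S_4,S_5\}$ win. By trading members they
turn into $\{P_1,P_2,S_3\}$ and $\{S_1,\dots,S_5\}$, which lose. A trade
preserves total weight, so no weights describe this rule.

Elgot~\cite{Elg60} and Chow~\cite{Cho61}, and later Taylor and
Zwicker~\cite{TaZw92} in the setting of games, showed that every non-weighted
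game admits a trade of this kind. In general there is no bound, independent of
the game, on the number of coalitions needed~\cite{TaZw95}. Freixas and
Molinero~\cite{FrMo09} showed that for complete games the winning coalitions
may be taken shift-minimal, and conjectured that two such coalitions suffice
when there are only two types of voters. Herranz~\cite{Her11} proved that two
winning coalitions suffice for two types of voters, without the requirement of
shift-minimality. The conjecture itself was settled by Freixas, Freixas and
Kurz~\cite[Theorem~5.9]{FFK}, and this is the theorem we prove again. Results
of the same flavour are known for digital straight segments~\cite{Ros74} and
for nearly linear integer sequences~\cite{GLL78}. For more types of voters,
Einy and Haimanko~\cite{EiHa26} have recently studied approximate weightedness.

The proof in~\cite{FFK} is the only earlier proof of the full statement that we
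know. It maximizes two ratios over pairs of a winning and a losing vector,
breaks ties by two further minimizations, and distinguishes three cases, two of
which rest on an inequality between fractions. The passage to shift-minimal
coalitions takes four more cases, and the return from vectors to coalitions
takes an induction.

Our main change is to minimize the \emph{length} of a trade. In a shortest
trade no winning vector is comparable with a losing one, and from this a single
argument, symmetric in winning and losing and free of ratios, yields a trade of
length two. The four cases disappear once one notices that the losing vector
with the larger first coordinate can always be shifted. The induction is
replaced by McNaughton's wrap-around rule from scheduling~\cite{McN59}. Three
ingredients are already present in~\cite{FFK}: the bounds on the ratio of the
two weights, the fourth vertex of a parallelogram, and the simultaneous
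shifting of a winning and a losing vector. We prove everything that we use,
including the required case of the theorem of Elgot and Chow.

Section~\ref{sec:terminology} fixes the terminology, and
Section~\ref{sec:types} expresses it in terms of integer vectors. The proof is
in Section~\ref{sec:main}. Section~\ref{sec:conclusion} explains why it is
confined to two types.

\section{Terminology for simple games and trades}
\label{sec:terminology}

A \emph{simple game} $G=(N,\mathcal W)$ consists of a finite set $N$ of voters
and a family $\mathcal W$ of subsets of $N$ that is closed under taking
supersets, with $N\in\mathcal W$ and $\emptyset\notin\mathcal W$. Subsets of
$N$ are \emph{coalitions}. Those in $\mathcal W$ are \emph{winning} and the
others are \emph{losing}. The game is \emph{weighted} if there are non-negative
weights for the voters and a positive quota such that the winning coalitions
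are exactly those whose total weight reaches the quota.

Write $i\succsim j$ if $S\cup\{j\}\in\mathcal W$ implies
$S\cup\{i\}\in\mathcal W$ for every $S\subseteq N\setminus\{i,j\}$. Voters $i$
and $j$ are \emph{equally desirable} if $i\succsim j$ and $j\succsim i$. The
classes of this equivalence relation are the \emph{types of voters}, and $t$
denotes their number. We write $i\succ j$ if $i\succsim j$ but not
$j\succsim i$. The game is \emph{complete} if any two voters are comparable
under $\succsim$. A winning coalition is \emph{shift-minimal} if it becomes
losing whenever a member is removed, and whenever a member $i$ is replaced by a
non-member $j$ with $i\succ j$.

A \emph{trading transform} is a list of coalitions
$\langle X_1,\dots,X_k\,|\,Y_1,\dots,Y_k\rangle$, with $k\ge1$ and repetitions
allowed, in which each voter occurs equally often on the two sides. The game is
\emph{$2$-trade robust} if there is no trading transform with $k\le2$, all
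$X_i$ winning and all $Y_i$ losing. A complete game is \emph{$2$-invariant
trade robust} if there is no such transform in which, in addition, all $X_i$
are shift-minimal.

\section{Coalitional types and certificates}
\label{sec:types}

From now on $G$ has two types of voters, $N_1$ and $N_2$, of sizes $n_1$ and
$n_2$. As in~\cite{CaFr96,FFK}, the \emph{type} of a coalition $S$ is the
vector $(|S\cap N_1|,|S\cap N_2|)$ in the rectangle
\[
  \Lambda=\{0,\dots,n_1\}\times\{0,\dots,n_2\}.
\]
Coalitions of the same type differ by exchanges of equally desirable voters, so
each vector $\ov x=(x_1,x_2)\in\Lambda$ has a well-defined \emph{status},
winning or losing. Inequalities between vectors are componentwise. By
monotonicity, $\ov x\le\ov y$ never holds with $\ov x$ winning and $\ov y$
losing.

A \emph{certificate of length $k\ge1$} is an equation
\[
  \ov x^{\,1}+\dots+\ov x^{\,k}=\ov y^{\,1}+\dots+\ov y^{\,k}
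\]
with winning vectors on one side and losing vectors on the other, repetitions
being allowed. Necessarily $k\ge2$. A losing vector remains losing when a
positive coordinate is decreased by one, and therefore:
\begin{itemize}
\item[$(*)$] If a sum of $k\ge1$ winning vectors is at most a sum of $k$ losing
vectors, then there is a certificate of length $k$.
\end{itemize}

If $G$ is complete, we number the types so that $i\succ j$ for $i\in N_1$ and
$j\in N_2$. Removing a member of a coalition, or replacing a member by a less
desirable voter, subtracts from its type one of the vectors in
\[
  E=\{(1,0),\ (0,1),\ (1,-1)\}.
\]
Hence a winning coalition of type $\ov x$ is shift-minimal if and only if there
is no $\ov e\in E$ for which $\ov x-\ov e$ is a winning vector of $\Lambda$. In
that case we also call $\ov x$ shift-minimal. Moreover, if $\ov y$ is losing,
$\ov e\in E$ and $\ov y-\ov e\in\Lambda$, then $\ov y-\ov e$ is losing.

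\section{A proof of the $\mathbf 2$-invariant characterization for
$\mathbf{t=2}$}
\label{sec:main}

The first lemma is a special case of the theorem of Elgot and Chow, and says
nothing about length. Its proof is included for completeness; compare
\cite[Lemma~5.6]{FFK}.

\begin{lemma}\label{L:exists}
Every non-weighted simple game with two types of voters has a certificate.
\end{lemma}

\begin{proof}
Try weight $\alpha>0$ on $N_1$ and weight $1$ on $N_2$. If $\ov x$ wins and
$\ov y$ loses, then $\ov x-\ov y$ has a positive coordinate. If it has no
negative one, $\ov x$ is heavier than $\ov y$ for every $\alpha$. Otherwise it
has the form $(p,-r)$ or $(-q,s)$ with positive integers $p,q,r,s$, and $\ov x$
is heavier exactly when $\alpha>r/p$ or $\alpha<s/q$, respectively.

No $\alpha>0$ satisfies all these finitely many conditions, for otherwise the
least winning weight would serve as a quota. So two such differences
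$\ov x-\ov y=(p,-r)$ and $\ov x'-\ov y'=(-q,s)$ satisfy $r/p\ge s/q$. Then
\[
  (q\,\ov x+p\,\ov x')-(q\,\ov y+p\,\ov y')=(0,\,ps-qr)\le(0,0),
\]
and $(*)$ applies.
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}\label{L:short}
In a non-weighted simple game with two types of voters, a shortest certificate
has length two.
\end{lemma}

\begin{proof}
In a shortest certificate, every winning vector $\ov x$ is incomparable with
every losing vector $\ov y$. Indeed, $\ov x\le\ov y$ contradicts monotonicity,
and if $\ov x\ge\ov y$ we could delete both and obtain a shorter certificate
by~$(*)$.

Let $\ov a$ be a vector of the certificate with least first coordinate. The
first coordinates have the same mean on the two sides. Choose $\ov b$ on the
side opposite to $\ov a$ with $b_1$ at most this mean, and $\ov c$ on the side
of $\ov a$ with $c_1$ at least this mean. Then $a_1\le b_1\le c_1$, and since
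$\ov b$ is incomparable with both $\ov a$ and $\ov c$,
\begin{equation}\label{E:between}
  a_1<b_1<c_1\qquad\text{and}\qquad a_2>b_2>c_2 .
\end{equation}
Each coordinate of $\ov d=\ov a+\ov c-\ov b$ therefore lies between the
corresponding coordinates of $\ov a$ and $\ov c$, so $\ov d\in\Lambda$. If
$\ov d$ had the status of $\ov a$ and $\ov c$, then replacing these two vectors
by $\ov d$ and deleting $\ov b$ would give a shorter certificate. So $\ov d$
has the status of $\ov b$, and $\ov a+\ov c=\ov b+\ov d$ is a certificate of
length two.
\end{proof}

Completeness enters only in the last lemma.

\begin{lemma}\label{L:shift}
If a complete simple game with two types of voters has a certificate of length
two, then it has one of length two whose winning vectors are shift-minimal.
\end{lemma}

\begin{proof}
Choose a certificate $\ov x+\ov x'=\ov y+\ov y'$, with $\ov x$ and $\ov x'$
winning, whose common sum is lexicographically least. Label the losing vectors
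so that $y_1\ge y_1'$. Suppose that one of the winning vectors, say $\ov x$, is
not shift-minimal, so that $\ov x-\ov e$ is winning for some $\ov e\in E$. It
suffices to show that $\ov y-\ov e$ or $\ov y'-\ov e$ lies in $\Lambda$: that
vector is then losing, and subtracting $\ov e$ on both sides gives a
certificate with lexicographically smaller sum.

If $\ov e$ is a unit vector, this follows from $\ov y+\ov y'\ge\ov x\ge\ov e$.
If $\ov e=(1,-1)$, then $x_1\ge1$, and $2y_1\ge x_1+x_1'$ gives both $y_1\ge1$
and $y_1\ge\min(x_1,x_1')$. The latter forces $y_2<n_2$, since otherwise
$\ov y\ge\ov x$ or $\ov y\ge\ov x'$. Hence
$\ov y-\ov e=(y_1-1,y_2+1)\in\Lambda$.
\end{proof}

It remains to pass from vectors back to coalitions.

\begin{theorem}\label{T:main}
(Theorem~5.9 in~\cite{FFK}) A complete simple game with two types of voters is
weighted if and only if it is $2$-invariant trade robust.
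\end{theorem}

\begin{proof}
In a weighted game the two sides of a trading transform have the same total
weight, so one side cannot be all winning while the other is all losing.

If the game is not weighted, Lemmas~\ref{L:exists}--\ref{L:shift} give
$\ov x+\ov x'=\ov y+\ov y'$ with $\ov x,\ov x'$ shift-minimal winning and
$\ov y,\ov y'$ losing. For $j=1,2$, run cyclically through the voters of $N_j$
to form a list of $x_j+x_j'=y_j+y_j'$ entries. Put the first $x_j$ entries into
$X$ and the rest into $X'$. Likewise put the first $y_j$ entries into $Y$ and
the rest into $Y'$. Each block has at most $n_j$ entries, so it repeats no
voter. Thus $X,X',Y,Y'$ have types $\ov x,\ov x',\ov y,\ov y'$, and
$\langle X,X'\,|\,Y,Y'\rangle$ is a trading transform that violates
$2$-invariant trade robustness.
\end{proof}

If Lemma~\ref{L:shift} is left out, the same proof shows that a simple game
with two types of voters, complete or not, is weighted if and only if it is
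$2$-trade robust. This recovers the characterization of Herranz~\cite{Her11}.

\begin{example}
In the committee of the introduction, $(n_1,n_2)=(3,5)$, and $\ov x$ wins if
and only if $x_1\ge1$ and $x_1+x_2\ge4$. Comparing the winning vector $(1,3)$
with the losing vectors $(0,5)$ and $(3,0)$ gives the incompatible conditions
$\alpha>2$ and $\alpha<3/2$. As in Lemma~\ref{L:exists} we obtain the
certificate
\[
  (1,3)+(1,3)+(1,3)=(0,5)+(0,4)+(3,0).
\]
With $\ov a=(0,4)$, $\ov b=(1,3)$ and $\ov c=(3,0)$, the fourth vertex is
$\ov d=(2,1)$. It is losing, so the certificate shortens to
$(1,3)+(1,3)=(0,5)+(2,1)$. The vector $(1,3)$ is shift-minimal, and these are
the types of the four coalitions displayed in the introduction.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For complete games with two types of voters, the characterization of
weightedness by $2$-invariant trade robustness follows from two minimal
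choices: a certificate of least length, and then one of least sum.

The decisive use of $t=2$ is in~(\ref{E:between}). Two incomparable vectors in
the plane are ordered oppositely by their two coordinates, so betweenness in
the first coordinate forces betweenness in the second. With three coordinates
this fails, and $\ov a+\ov c-\ov b$ need not be the type of any coalition. The
theorem fails as well: Freixas, Freixas and Kurz~\cite[Section~7]{FFK} found
complete games with three types and eleven voters that are $2$-trade robust but
not weighted. The present argument does not address their question whether
$3$-trade robustness suffices for complete games with three types.

\end{document}
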